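# EXACT CANDECOMP/PARAFAC INFIMA FOR LARGE DIRECT SUMS OF 2 × 2 × 2 ARRAYS WITH COMPLEX EIGENVALUES

Claude

*Autonomous unpublished manuscript*

Ten Berge, Kiers and de Leeuw proved that the two-component Candecomp/Parafac loss of a certain 2 × 2 × 2 array has an unattained infimum of 1. Here $k$ copies of that array are placed along the diagonal of a $p\times p\times 2$ array, $p=2k$. It is shown that the loss with $r$ real components has no minimum whenever $1<r<3k$, and that its infimum is $2(p-r+1)$ for $50\le r\le p$. For $p\ge52$, the largest proportion of the sum of squares of a real $p\times p\times2$ array that $p$ components must leave unfitted is shown to be exactly $1/p$. For $r=p$ and sufficiently large $k$, the infimum is also found for copies of any 2 × 2 × 2 array with nonreal eigenvalues. Finally, for copies of the original array and $80\le r\le p$, the exact cost of requiring symmetric solutions is determined.

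Key words: Candecomp, Parafac, degenerate solutions, best low-rank approximation, matrix pencils.

&nbsp;

The Candecomp/Parafac (CP) model of Carroll and Chang (1970) and Harshman (1970) approximates a three-way array by a sum of $r$ components. For a real $p\times p\times2$ array $Z$ with slabs $Z_1$ and $Z_2$, the loss is

$$f(X,Y,C)=\sum_{j=1}^2\|Z_j-XC_jY'\|^2. \tag{1}$$

Here $X$ and $Y$ are real $p\times r$ matrices, $C$ is a real $2\times r$ matrix, $C_j$ is the diagonal matrix formed from row $j$ of $C$, and $\|\cdot\|$ is the Frobenius norm. Any triple $(X,Y,C)$ will be called a solution. The rank of $Z$ is the least $r$ that permits a loss of zero.

Ten Berge, Kiers and de Leeuw (1988) examined the "KHL data" of Kruskal, Harshman and Lundy, an array of rank 3 with slabs

$$\begin{pmatrix}1&0\\0&-1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}0&1\\1&0\end{pmatrix}. \tag{2}$$

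Their main theorem states that, for $r=2$, the loss always exceeds 1 and has infimum 1. It thus provides both an exact value and the absence of a minimum.

Later work has mostly extended the second assertion. De Silva and Lim (2008) proved that no 2 × 2 × 2 array of rank 3 has a best approximation of rank 2. They also gave examples for larger $r$, in which the infimum is zero. Stegeman (2006, 2008, 2013) studied the existence of a minimum for generic arrays with two slabs. Stegeman and De Lathauwer (2009) related this problem to fitting a generalized Schur decomposition, which is done iteratively. For $r=1$, Li, Nakatsukasa, Soma and Uschmajew (2018) showed that orthogonal tensors, where they exist, are the arrays that are hardest to fit. These results give no closed form for a positive, unattained infimum with many components, nor do they say how large such an infimum can be.

The aim of this paper is to obtain such values. The principal example will be the *replicated KHL data*, whose slabs are block diagonal, of order $p=2k$, with $k$ copies of the corresponding matrix in (2). Fitting two components to each copy leaves a loss of more than $k$. It will be shown that, for $r=p\ge50$, the infimum is in fact 2, and that no array of the same size and sum of squares has a larger one. Exact infima will also be obtained for $50\le r<p$, for a wider class of arrays with orthogonal slabs, and for sufficiently many copies of any 2 × 2 × 2 array with nonreal eigenvalues, with $r=p$. For the replicated KHL data with $3\le r\le\min(p,49)$, the absence of a minimum is proved, but the infimum is only located within an interval of length 1.

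The last section returns to the constraint $X=Y$, which does not affect the infimum for a single copy of the KHL data.

## Reducing the Loss to r Columns

The problem of minimizing (1) is unchanged when both slabs are transposed, or are multiplied on either side by the same orthogonal matrix. It is also unchanged by a *rotation of the slabs*. This replaces them by $Z(\theta)$ and $Z(\theta+\pi/2)$, where $Z(\theta)=Z_1\cos\theta+Z_2\sin\theta$, and treats the rows of $C$ likewise.

We shall assume that $C$ has no zero column. If it has one, we can set the corresponding columns of $X$ and $Y$ to zero and put any nonzero column in $C$.

Let $r\le p$. Choose columnwise orthonormal $p\times r$ matrices $Q$ and $U$ whose column spaces contain those of $X$ and $Y$, respectively, and define

$$R_j=(Q'X)C_j(U'Y)',\qquad F_j=Z_jU-QR_j,\qquad q_j=\|F_j\|^2,\qquad q=q_1+q_2. \tag{3}$$

Since $XC_jY'=QR_jU'$, we have

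$$f(X,Y,C)=\sum_{j=1}^2\|Z_j(I-UU')\|^2+q. \tag{4}$$

In particular, $f=q$ when $r=p$, and $f=2(p-r)+q$ when both slabs are orthogonal matrices.

Multiplying each row of $C$ by its least squares scale factor does not increase the loss. The result will be called a *scaled* solution. For such a solution $F_j$ is orthogonal to $QR_j$, so that

$$\|R_j\|^2=\|Z_jU\|^2-q_j. \tag{5}$$

Singular values will be written as $\sigma_1\ge\sigma_2\ge\cdots$. The inequality of Mirsky (1960), $\sum_l(\sigma_l(A)-\sigma_l(B))^2\le\|A-B\|^2$, gives for every solution

$$\sum_{l=1}^r\big(\sigma_l(Z_jU)-\sigma_l(R_j)\big)^2\le q_j. \tag{6}$$

Upper bounds for the infimum will come from two known facts (see Stegeman & De Lathauwer, 2009, and ten Berge & Kiers, 1999). A proof is included for completeness.

**Lemma 1.** Every $r\times r\times2$ array with upper triangular slabs is a limit of arrays of rank at most $r$. So is every $r\times(r-1)\times2$ array.

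*Proof.* Let $A_1$ and $A_2$ be upper triangular. An arbitrarily small change of their diagonals makes $A_1$ nonsingular and gives $A_2A_1^{-1}$ distinct real eigenvalues. Diagonalizing $A_2A_1^{-1}$ then yields an exact solution with $r$ components.

Next, let $A_1$ and $A_2$ be $r\times(r-1)$. An orthogonal transformation of the rows makes the last row of $A_1$ zero. One of the columns then makes the last row of $A_2$ zero, apart from its final element. Repeat this on the leading $(r-1)\times(r-2)$ submatrices, and so on. In the end, element $(a,b)$ of either slab vanishes for $a>b+1$. Adding a zero column in front gives upper triangular slabs, and the first part applies. ∎

Let $\lambda(Z)$ be the smallest of all eigenvalues of $Z_1'Z_1+Z_2'Z_2$ and $Z_1Z_1'+Z_2Z_2'$. For a unit vector $x$, the slabs $Z_j(I-xx')$ have a common zero column after an orthogonal transformation. By Lemma 1, they can be fitted arbitrarily well with $p$ components. The same holds for $(I-xx')Z_j$. Taking for $x$ an eigenvector belonging to $\lambda(Z)$, we obtain

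$$\inf f\le\lambda(Z)\le\|Z\|^2/p\qquad\text{for } r=p, \tag{7}$$

where $\|Z\|^2=\|Z_1\|^2+\|Z_2\|^2$.

The approximating pencils in (7) are singular, that is, all linear combinations of their slabs are singular. Bounds of this kind for the distance to a singular pencil were given by Byers, He and Mehrmann (1998). The task here is to show that, for certain data, the regular pencils allowed by the CP model cannot do better.

## Determinant Bounds for Arrays With Two Slabs

Let $\omega_1,\omega_2$ be complex numbers and $\rho>0$ such that, for all real $c_1,c_2$,

$$c_1^2+c_2^2\le|\omega_1c_1+\omega_2c_2|^2\le\rho^2(c_1^2+c_2^2). \tag{8}$$

The main example is $\omega_1=1$, $\omega_2=i$, $\rho=1$. Define

$$N=\omega_1R_1+\omega_2R_2=(Q'X)(\omega_1C_1+\omega_2C_2)(U'Y)'.$$

Because $C$ is real, each diagonal element of the middle factor is nonzero and is at least as large in modulus as the corresponding element of $C_j$. Taking determinants, and using Sylvester's rank inequality, we find

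$$|\det R_j|\le|\det N|,\qquad j=1,2, \tag{9}$$

and

$$\operatorname{rank}N\ge\operatorname{rank}X+\operatorname{rank}Y-r. \tag{10}$$

Let $\Pi$ be the orthogonal projector in $\mathbb C^p$ onto the orthogonal complement of the range of $\omega_1Z_1+\omega_2Z_2$. If $\Pi$ has large rank, a good fit tends to make $\det N$ small. By (9), both $R_j$ are then nearly singular. This uses up most of the residual in a few directions, which makes $\det N$ smaller still. The next lemma turns these observations into a contradiction.

**Lemma 2.** Let $Z_j$ have smallest singular value $\alpha_j>0$. Let $m_1,m_2,n,h$ be positive integers, let $\beta,\gamma>0$, and put

$$m=m_1+m_2,\qquad g=h-m,\qquad \mu=m_1\alpha_1^2+m_2\alpha_2^2.$$

Assume that $g>2m$, $g\ge2n$, and

$$\Lambda\equiv(\rho^2\beta)^r\left(\frac{e\mu}{\beta g}\right)^g<\frac{\gamma^2}{4^n}. \tag{11}$$

Then no solution has all of the following properties:

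(a) $q\le\mu$;

(b) $\|R_1\|^2+\|R_2\|^2\le\beta r$;

(c) $\operatorname{tr}Q'\Pi Q\ge h$;

(d) the smallest singular value of $R_j$ occurs at least $m_j$ times, $j=1,2$;

(e) $|\det R_j|\ge\gamma\delta_j^n$, where $\delta_j=\min\{\sigma_r(R_j)/\alpha_j,\,1\}$, $j=1,2$.

*Proof.* Suppose that a solution has these properties, and let $\delta=\max(\delta_1,\delta_2)$. For each $j$, take $m_j$ orthonormal right singular vectors of $R_j$ belonging to its smallest singular value. Each such vector $x$ satisfies $\|F_jx\|\ge\alpha_j(1-\delta)$, by (3).

Let $P$ be the projector onto the orthogonal complement of all $m$ vectors, and put $\tau=\|F_1P\|^2+\|F_2P\|^2$. From (a) we have $\tau\le\mu-\mu(1-\delta)^2$. Hence the number $u=\tau/\mu$ satisfies

$$0\le u\le1,\qquad u\le2\delta. \tag{12}$$

By the definition of $\Pi$, we have $\Pi QN=-\Pi(\omega_1F_1+\omega_2F_2)$. Writing $H=Q'\Pi Q$, and an asterisk for the conjugate transpose, we obtain from (8)

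$$\operatorname{tr}H(NP)(NP)^*=\|\Pi QNP\|^2\le\rho^2\tau.$$

In a basis of left singular vectors of $NP$, the trace equals $\sum_lw_l\sigma_l^2(NP)$, where the $w_l$ are the diagonal elements of $H$ in that basis. They lie in $[0,1]$, and their sum is at least $h$ by (c). The $h$ smallest squared singular values of $NP$ therefore sum to at most $\rho^2\tau$. Since $N-NP$ has rank at most $m$, we also have $\sigma_{l+m}(N)\le\sigma_l(NP)$. It follows that

$$\sum_{l=r-g+1}^r\sigma_l^2(N)\le\rho^2\tau. \tag{13}$$

By (b) and (8), the other $r-g$ squared singular values of $N$ sum to at most $\rho^2\beta r$. Apply the inequality of the arithmetic and geometric means to both groups, and use $(r/(r-g))^{r-g}\le e^g$. This gives

$$|\det N|^2\le\left(\frac{\rho^2\beta r}{r-g}\right)^{r-g}\left(\frac{\rho^2\tau}{g}\right)^g\le\Lambda u^g. \tag{14}$$

Combining (12), (e), (9) and (14) yields

$$\gamma^24^{-n}u^{2n}\le\gamma^2\delta^{2n}\le|\det N|^2\le\Lambda u^g\le\Lambda u^{2n}.$$

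In view of (11), this requires $u=0$, that is, $\tau=0$.

Now (13) shows that $\operatorname{rank}N\le r-g$. On the other hand, $QR_1P=Z_1UP$ has rank at least $r-m$, and hence so do $X$ and $Y$. By (10), $\operatorname{rank}N\ge r-2m$. This contradicts $g>2m$. ∎

For orthogonal slabs, properties (b), (c) and (e) hold with explicit constants. Let $t$ denote the number of eigenvalues of $Z_2Z_1'$, counted with multiplicity, that differ from $\pm i$. The replicated KHL data have orthogonal slabs and $t=0$. Both properties survive a rotation of the slabs, because these data satisfy

$$Z(\theta)Z(\phi)'+Z(\phi)Z(\theta)'=2\cos(\theta-\phi)I.$$

**Lemma 3.** Let $Z_1$ and $Z_2$ be orthogonal, and take $\omega_1=1$, $\omega_2=i$. Every scaled solution satisfies (b) with $\beta=2$, and has $\operatorname{tr}Q'\Pi Q\ge(r-t)/2$. If $q\le2$, it satisfies (e) with $\gamma=e^{-5}$ and $n=2$. If $q\le3$, it satisfies (e) with $\gamma=e^{-15/2}$ and $n=4$.

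*Proof.* By (5), $\|R_j\|^2=r-q_j$. This gives (b), and shows that $\delta_j=\sigma_r(R_j)\le1$.

The range of $\Pi$ is the eigenspace of $Z_2Z_1'$ for the eigenvalue $i$. Therefore $\Pi+\bar\Pi$ is a real orthogonal projector of rank $p-t$, and

$$2\operatorname{tr}Q'\Pi Q=\operatorname{tr}Q'(\Pi+\bar\Pi)Q\ge r-t.$$

For the determinant we use

$$\log s\ge\tfrac12(s^2-1)-2(1-s)^2\qquad\text{for } s\ge1/7. \tag{15}$$

To verify this, note that the left side minus the right side has derivative $(3s-1)(s-1)/s$. The difference vanishes at $s=1$ and equals $96/49-\log7>0$ at $s=1/7$.

We may assume that $\delta_j>0$. By (6), the number of singular values of $R_j$ below $1/7$ is at most $\lfloor49q_j/36\rfloor$, which is at most $n$ in both cases. For each of these, the right side of (15) is negative, so (15) holds once $\log\delta_j$ is added to that side. Summing over all singular values and using (5) and (6) gives

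$$\log|\det R_j|\ge n\log\delta_j-\tfrac12q_j-2q_j.$$

This is (e) with the stated constants. ∎

## The Infimum for the Replicated KHL Data

The first theorem covers the replicated KHL data as the case $t=0$.

**Theorem 1.** Let $Z_1$ and $Z_2$ be orthogonal $p\times p$ matrices, and let $Z_2Z_1'$ have $t$ eigenvalues other than $\pm i$. If $3t+50\le r\le p$, then every solution satisfies $f(X,Y,C)>2(p-r+1)$, and

$$\inf f(X,Y,C)=2(p-r+1). \tag{16}$$

*Proof.* Suppose that $f\le2(p-r+1)$ for some solution. After scaling it we have $q\le2$, by (4). Apply Lemmas 2 and 3 with

$$m_1=m_2=\rho=1,\qquad\mu=\beta=n=2,\qquad\gamma=e^{-5},\qquad h=\lfloor(r-t)/2\rfloor.$$

Properties (a) through (e) all hold. Moreover, $g=h-2\ge t+23$, and $r\le2g+t+5\le3g-18$. Since $(8e/g)^g$ decreases for $g\ge8$,

$$\Lambda=2^r(e/g)^g\le2^{-18}(8e/23)^{23}<2^{-19}<e^{-10}/16.$$

Thus (11) holds, and Lemma 2 gives a contradiction.

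To approach the bound, transform the data orthogonally so that $Z_1=I$ and $Z_2$ is in upper Hessenberg form. The first $r-1$ columns of both slabs then vanish below row $r$. By Lemma 1 they can be fitted arbitrarily well with $r$ components. The remaining columns have sum of squares $2(p-r+1)$. ∎

Some restriction on $t$ is needed. If $Z_1=I$ and $Z_2$ is the cyclic shift matrix, deleting one corner element makes $Z_2$ triangular, so that $\inf f\le1$ for $r=p$.

**Corollary.** Let $r=p\ge52$. The maximum of $\inf f/\|Z\|^2$ over all nonzero real $p\times p\times2$ arrays is $1/p$.

*Proof.* The upper bound is (7). For even $p$, take the replicated KHL data. For odd $p$, take $(p-1)/2$ copies and extend the diagonal of each slab by a 1, so that $t=1$. In both cases $\|Z\|^2=2p$, and Theorem 1 gives $\inf f=2$. ∎

The absence of a minimum does not require $r$ to be large. The replicated KHL data have rank $3k$ (cf. Ja'Ja', 1979), and the next theorem covers every $r$ strictly between 1 and that rank.

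**Theorem 2.** For the replicated KHL data and $2\le r<3k$, the loss has no minimum. If $r>p$, its infimum is 0. If $r\le p$, then

$$2(p-r)+1\le\inf f(X,Y,C)\le2(p-r)+2, \tag{17}$$

with equality on the left for $r=2$.

*Proof.* Premultiplying by $Z_1'$, we may take $Z_1=I$ and $Z_2=J$, where $J'=-J$ and $J^2=-I$.

Let $r>p$. Adding a zero row and applying Lemma 1 shows that $\inf f=0$. In an exact solution $X$ and $Y$ have rank $p$, whereas $I+iJ=X(C_1+iC_2)Y'$ has rank $k$. Sylvester's inequality gives $k\ge2p-r$, that is, $r\ge3k$. Hence the infimum is not attained.

From now on let $r\le p$, so that $f=2(p-r)+q$. The construction in the proof of Theorem 1 works for all these $r$, and gives $\inf q\le2$. For any solution, a rotation of the slabs produces a zero in the first row of $C$. Then $R_1$ is singular, and (6) gives $q\ge1$. This proves (17).

We need better upper bounds for $r=2$ and $r=3$. For orthonormal vectors $u_1,\ldots,u_r$, project the rows of $[I\;\;J]$ onto the span of the mutually orthogonal rows

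$$[u_1'\;\;u_2'],\ \ldots,\ [u_{r-1}'\;\;u_r'],\ [u_r'\;\;0].$$

The resulting slabs have the form $WU'$ and $WTU'$, with $U=[u_1\cdots u_r]$ and $T$ upper triangular. By Lemma 1 they are limits of arrays of rank at most $r$. Their sum of squares is $r+\sum_{s<r}u_s'Ju_{s+1}$, whence

$$\inf q\le r-\sum_{s<r}u_s'Ju_{s+1}.$$

Let $y$ be a unit vector. For $r=2$, take $u_1=Jy$ and $u_2=y$. For $r=3$, choose a unit vector $z$ orthogonal to $y$ and $Jy$, and take $u_1=(z+Jy)/\sqrt2$, $u_2=y$, $u_3=(z-Jy)/\sqrt2$. We obtain

$$\inf q=1\ \text{ for } r=2,\qquad\inf q\le3-\sqrt2<2\ \text{ for } r=3. \tag{18}$$

Suppose now that a solution attains the infimum. Three cases must be considered.

First, suppose that $X$ or $Y$ has rank less than $r$. By transposition we may assume that it is $X$. Let $P$ project onto an $(r-1)$-dimensional space $\mathcal S$ containing the columns of $X$. Then

$$f=2(p-r+1)+\sum_j\|PZ_j-XC_jY'\|^2.$$

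Minimality implies that $XC_jY'=PZ_j$, and also that $r\ge4$, by (18). Thus $X$ has rank $r-1$, and the column space of $Y$ contains $\mathcal S+J\mathcal S$. The latter space is invariant under $J$, so it has an even dimension $2v\ge4$, and $I-iJ$ has rank $v$ on its complexification. Consequently, $\operatorname{rank}N=\operatorname{rank}P(I+iJ)\le v$. But (10) gives $\operatorname{rank}N\ge2v-1$, a contradiction.

Second, suppose that two columns of $C$ are proportional. After a rotation of the slabs, $R_1$ vanishes on some plane, and that plane contributes 2 to $q_1$. Let $P$ project onto its orthogonal complement. Since $q\le2$, we must have

$$QR_2=Z_2U,\qquad QR_1=Z_1UP.$$

Hence $R_2$ is orthogonal, and $R_2^{-1}R_1=SP$, where $S=U'Z_2'Z_1U$ is skew-symmetric. By (3), $SP$ is similar to a real diagonal matrix. Yet $\operatorname{tr}(SPSP)=-\|PSP\|^2\le0$. It follows that $R_1=0$, so $P=0$. Then $r=2$ and $q=2$, contrary to (18).

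Third, suppose that $X$ and $Y$ have rank $r$ and that no two columns of $C$ are proportional. The pencil $(R_1,R_2)$ then has $r$ distinct real eigenvalues, so all nearby pencils also have rank $r$ as arrays. Minimality therefore implies that $R_j=Q'Z_jU$, and that $Q$ locally maximizes

$$\sum_j\|Q'Z_jU\|^2=\operatorname{tr}Q'KQ,\qquad K=UU'+JUU'J'.$$

At a local maximum the column space of $Q$ is invariant under $K$. It carries the $r$ largest eigenvalues, for otherwise a plane rotation of two eigenvectors would increase the trace.

By (17) and (18), $\operatorname{tr}Q'KQ=2r-q>r$, so $K$ has an eigenvalue above 1. It has at most $r$ such eigenvalues, being a projector plus a matrix of rank $r$. The column space of $Q$ thus contains an entire eigenspace of $K$. As $K$ commutes with $J$, this eigenspace contains a nonzero vector $y$ together with $Jy$. Write $y+iJy=Qw$, with $w\ne0$. Because $(I-iJ)(I+iJ)=0$, we get

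$$w'(R_1+iR_2)=(y+iJy)'(I+iJ)U=0.$$

However, $N=R_1+iR_2$ is nonsingular by (10). This contradiction completes the proof. ∎

For $k=1$ and $r=2$, Theorem 2 is the theorem of ten Berge, Kiers and de Leeuw (1988). For larger $k$ it gives a single array on which every choice of $r$ between 1 and the rank is degenerate: by the result of Krijnen, Dijkstra and Stegeman (2008), the infimum can be approached only with diverging components. The bounds in (18) show that (16) fails for $r=2$ and $r=3$. A lower limit on $r$ is therefore necessary in Theorem 1, although 50 is not claimed to be the smallest possible.

## Replicating Other Arrays of Rank Three

Let $G$ be a real 2 × 2 × 2 array with slabs $G_1$ and $G_2$. We say that $G$ has nonreal eigenvalues if no nontrivial real linear combination of its slabs is singular. Such arrays have rank 3, and they comprise all 2 × 2 × 2 arrays of rank 3 apart from a set of measure zero (de Silva & Lim, 2008). To apply Lemma 2 to copies of $G$, we must match its bound $\mu$ with the bound $\lambda(G)$ of (7).

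**Lemma 4.** The slabs of any real 2 × 2 × 2 array $G$ can be rotated so that their smallest singular values satisfy $\alpha_1^2+\alpha_2^2=\lambda(G)$.

*Proof.* Rotation does not change $\lambda(G)$, and we always have $\lambda(G)\ge\alpha_1^2+\alpha_2^2$. Equality holds if one unit vector $x$ minimizes both $\|G_1x\|$ and $\|G_2x\|$, or both $\|G_1'x\|$ and $\|G_2'x\|$.

Identify $\mathbb R^2$ with $\mathbb C$, and write $G(\theta)x=a(\theta)x+b(\theta)\bar x$, where $a$ and $b$ are complex linear combinations of $\cos\theta$ and $\sin\theta$. For $|x|=1$,

$$\|G(\theta)x\|^2=|a|^2+|b|^2+2\operatorname{Re}(a\bar bx^2),\qquad
\|G(\theta)'x\|^2=|a|^2+|b|^2+2\operatorname{Re}(\bar a\bar bx^2).$$

Put $u=a(\theta)\overline{a(\theta+\pi/2)}$ and $v=b(\theta)\overline{b(\theta+\pi/2)}$. The first expression has a common minimizer at $\theta$ and $\theta+\pi/2$ if $u\bar v$ is real and nonnegative. The second has one if $uv$ is real and nonnegative.

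Direct expansion shows that the imaginary parts of $u$ and $v$ do not depend on $\theta$, and that their real parts change sign when $\theta$ increases by $\pi/2$. If either imaginary part is zero, some $\theta$ therefore gives $uv=0$. Otherwise, by continuity, some $\theta$ gives

$$\operatorname{Re}u/|\operatorname{Im}u|=\operatorname{Re}v/|\operatorname{Im}v|.$$

Then $v$ is a positive multiple of $u$ or of $\bar u$, so $u\bar v>0$ or $uv>0$. ∎

**Theorem 3.** Let $G$ be a real 2 × 2 × 2 array with nonreal eigenvalues. Let $Z_j$ be block diagonal with $k$ copies of $G_j$, and let $r=p=2k$. There is a number $k_0$, depending on $G$, such that for $k\ge k_0$ every solution satisfies $f(X,Y,C)>\lambda(G)$, and $\inf f(X,Y,C)=\lambda(G)$.

*Proof.* Since $\lambda(Z)=\lambda(G)$, the upper bound follows from (7). For the lower bound, rotate the slabs as in Lemma 4, and take $m_1=m_2=1$, so that $\mu=\lambda(G)$. Both slabs are nonsingular, so $\alpha=\min(\alpha_1,\alpha_2)>0$.

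Choose $(\omega_1,\omega_2)\ne(0,0)$ with $\det(\omega_1G_1+\omega_2G_2)=0$. The two numbers are linearly independent over the reals. After multiplication by a common constant, they satisfy (8) for some $\rho$. The projector $\Pi$ has rank at least $k$, and $Q$ is square, so (c) holds with $h=k$.

Suppose that a scaled solution has $f=q\le\mu$. By (5), property (b) holds with $\beta=\|G\|^2/2$. By (6), at most $n=\lceil4\mu/\alpha^2\rceil$ singular values of $R_j$ are below $\alpha_j/2$, and each of these is at least $\alpha_j\delta_j$. Hence (e) holds with $\gamma=(\alpha/2)^{2k}$. Condition (11) now reads

$$(\rho^2\beta)^{2k}\left(\frac{e\mu}{\beta(k-2)}\right)^{k-2}<4^{-n}(\alpha/2)^{4k}.$$

None of $\rho,\beta,\mu,\alpha,n$ depends on $k$. This inequality therefore holds for all sufficiently large $k$, as do the two conditions on $g=k-2$. Lemma 2 then gives a contradiction. ∎

## The Cost of Symmetry

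The slabs of the replicated KHL data are symmetric, so it is natural to require $X=Y$, as in Indscal. No sign constraints will be imposed on $C$. Ten Berge, Kiers and de Leeuw (1988) observed that this requirement leaves the infimum unchanged for one copy with $r=2$. With many components, the answer depends on the parity of $r$.

**Theorem 4.** For the replicated KHL data and $80\le r\le p$,

$$\inf f(X,X,C)=\begin{cases}2(p-r+1)&\text{if } r \text{ is odd},\\[2pt] 2(p-r+1)+1&\text{if } r \text{ is even},\end{cases} \tag{19}$$

and the infimum is not attained.

*Proof.* For odd $r$, the strict lower bound follows from Theorem 1. Let $r$ be even, and suppose that a solution with $X=Y$ has $q\le3$. Take $Q=U$, so that $R_1$ and $R_2$ are symmetric.

The sum of the two middle eigenvalues of $R_1\cos\theta+R_2\sin\theta$ changes sign when $\theta$ increases by $\pi$. It therefore vanishes for some $\theta$. After rotating the slabs through this angle, the smallest singular value of $R_1$ occurs at least twice. Scaling the solution preserves this property. Now apply Lemmas 2 and 3 with

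$$m_1=2,\quad m_2=\rho=1,\quad\mu=3,\quad\beta=2,\quad n=4,\quad\gamma=e^{-15/2},\quad h=r/2.$$

We have $g=r/2-3\ge37$, and

$$\Lambda=2^6(6e/g)^g<2^{6-g}\le2^{-31}<e^{-15}/4^4.$$

Lemma 2 gives a contradiction. Hence $q>3$, which is the strict lower bound for even $r$.

For the upper bounds we show that $v$ copies of the KHL data can be fitted arbitrarily well by $2v+1$ components with $X=Y$. This is a special case of a result of Wang and Jiang (2021) on singular pairs of symmetric matrices, but a direct construction is short.

With $\mathbb R^2$ identified with $\mathbb C$, the matrices in (2) represent the bilinear forms $\operatorname{Re}(\xi\eta)$ and $\operatorname{Re}(-i\xi\eta)$. Choose distinct numbers $z_1,\ldots,z_v$ near $-i$, and distinct real numbers $x_1,\ldots,x_{2v+1}$. Let $\chi$ be the monic polynomial of degree $4v+1$ with zeros $z_l$, $\bar z_l$ and $x_s$, and let $\dot\chi$ be its derivative. For real polynomials $\varphi,\psi$ of degree less than $2v$ and $j=1,2$, the numerator of $x^{j-1}\varphi\psi/\chi$ has degree at most $4v-1$. The residues of this function therefore sum to zero, which gives

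$$\sum_{l=1}^v\operatorname{Re}\frac{2z_l^{j-1}\varphi(z_l)\psi(z_l)}{\dot\chi(z_l)}
=-\sum_{s=1}^{2v+1}\frac{x_s^{j-1}}{\dot\chi(x_s)}\,\varphi(x_s)\psi(x_s). \tag{20}$$

Choose $w_l$ with $w_l^2=2/\dot\chi(z_l)$, and put $\xi_l=w_l\varphi(z_l)$ and $\eta_l=w_l\psi(z_l)$. The map $\varphi\mapsto(\xi_1,\ldots,\xi_v)$ is a real linear bijection onto $\mathbb C^v$. In these coordinates the right side of (20) is a CP model with $2v+1$ components and $X=Y$. The left side is $\sum_l\operatorname{Re}(z_l^{j-1}\xi_l\eta_l)$, which tends to slab $j$ of $v$ copies of the KHL data as all $z_l$ tend to $-i$.

For odd $r$, take $v=(r-1)/2$. The loss tends to $2p-4v=2(p-r+1)$. For even $r$, take $v=r/2-1$, and use the last component to fit one diagonal element of the first slab in another copy. The loss then tends to $2p-4v-1=2(p-r+1)+1$. ∎

Thus, for the replicated KHL data with $r=p\ge80$, the unconstrained infimum is 2 and the symmetric infimum is 3. For these data, no solution with a loss of 3 or less can have the columns of $Y$ proportional to the corresponding columns of $X$.
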